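\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bg}{\overline\gamma}
\newcommand{\F}{\mathcal F}

\title{A Short Proof of the Rate Change Formula for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof of Kouritzin's rate change theorem is given. The theorem reweights a continuous-time Markov chain with fixed rates into one whose rates depend on a hidden Markov signal. Bounded weights are handled by a product rule identity. General weights follow by truncating the rates, because the full weight dominates its own approximations up to a constant. The martingale property of the weight and the new joint martingale problem are obtained together, without a Girsanov theorem, a non-explosion argument or path densities. The target rates may be any predictable processes with bounded totals.
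\end{abstract}

\section{Introduction}

Importance sampling computes expectations under one law by weighting samples drawn from another (see Kloek and van Dijk \cite{KvD}). For paths of a continuous-time Markov chain the weight is explicit, and it serves both in simulation and as the likelihood in filtering. Let $Y$ move on a finite or countable set $O$ and have, under a reference probability $Q$, the generator
\[
\overline{\mathbb L}g(i)=\sum_{j\ne i}\bg_{i\to j}[g(j)-g(i)].
\]
Hidden Markov modelling calls instead for rates $\gamma_{i\to j}(x)$ that depend measurably on the current value $x$ of a signal $X$. Write $\mathbb L(x)$ for the generator with these rates. The signal is specified by an operator $L$ with domain $D_L$ and an initial law $\mu$:
\begin{itemize}
\item[(C0)] $X_0$ has law $\mu$, the process $f(X_t)-\int_0^tLf(X_s)\,ds$ is a martingale for each $f\in D_L$, and this martingale problem (m.p.) determines the law of $X$.
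\end{itemize}
The reference and target models are joint m.p.s. They require, respectively, that
\begin{align}
M^Q_t&=f(X_t)g(Y_t)-\int_0^t\big[g(Y_s)Lf(X_s)+f(X_s)\overline{\mathbb L}g(Y_s)\big]ds,\label{MQ}\\
M^P_t&=f(X_t)g(Y_t)-\int_0^t\big[g(Y_s)Lf(X_s)+f(X_s)\mathbb L(X_s)g(Y_s)\big]ds\label{MP}
\end{align}
be martingales for all $f\in D_L$ and bounded $g$. Kouritzin \cite[Theorem 2.1]{Ko} showed that the first model is turned into the second by the weight
\begin{equation}\label{A}
A_t=\exp\Big(\int_0^t\big[\bg_{Y_s\to}-\gamma_{Y_s\to}(X_s)\big]ds\Big)
\prod_{0<s\le t:\;Y_s\ne Y_{s-}}\frac{\gamma_{Y_{s-}\to Y_s}(X_s)}{\bg_{Y_{s-}\to Y_s}},
\end{equation}
where $\bg_{i\to}$ and $\gamma_{i\to}(x)$ are the total rates out of $i$. The sampling algorithms and filtering equations of \cite{Ko} are built on this theorem, and it is the result proved again here. Only the total rates are assumed bounded. The ratios in \eqref{A} need not be, and $A_t\log^+A_t$ may fail to be integrable.

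The proof in \cite{Ko} splits $A$ into a factor for the jump times and a factor for the destinations. It passes through an intermediate probability and applies the Girsanov--Meyer theorem three times. Weights of this form are classical, and two more direct routes are known.

The first is the point process theory of Jacod \cite{Ja}, Boel, Varaiya and Wong \cite{BVW} and Br\'emaud \cite{Br}. One compensates the jump measure of $Y$ and recognizes $A$ as a local martingale. A separate argument shows that it is a true martingale, using non-explosion under the new law or an integrability criterion (see \cite{CFY,Jb,LM,SH}). Girsanov's theorem then gives the new dynamics of $Y$ and of $X$, which are recombined into \eqref{MP}.

The second route works with the densities of the jump times and destinations. See Kipnis and Landim \cite[Appendix 1]{KL} for chains, Nguyen and Yin \cite{NY} for switching diffusions, and Becherer, Bernhardt and Gapeev \cite{BBG} for Cox processes. This is the quickest way to find \eqref{A}. To reach the theorem, one must also identify the conditional law of $Y$ given $X$, show that the new densities have total mass one, and return from the path law to the joint m.p.

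We prove a single statement under $Q$: if $\phi=f(X)g(Y)$ and $b$ is its target drift, then $A\phi-\int Ab\,ds$ is a martingale. The choice $f=g=1$ says that $A$ is a martingale, and the general choice is \eqref{MP}. Two observations suffice.
\begin{enumerate}
\item When $g$ is the indicator of a state, this process is an integral against the very martingale $M^Q$ given in \eqref{MQ}. So the signal and the chain are never separated, and no jump measure is needed.
\item Lowering the target rates can raise the weight at time $t$ by at most a factor $e^{Kt}$, where $K$ bounds the total rates. So bounded weights lead to general ones by dominated convergence.
\end{enumerate}

The surrounding ideas are standard. Changing measure at the level of generators is the method of Palmowski and Rolski \cite{PR}, the closest work in spirit. Their weights have jump ratios of the form $h(j)/h(i)$. The martingales attached to state indicators are used throughout Elliott, Aggoun and Moore \cite{EAM}, and Fatou's lemma is the usual way to get $E^QA_t\le1$. It is also known that bounded total rates make the weight a true martingale (see \cite{Jb,LM}). The contribution of this note is the reduction of the whole theorem to the two observations above.

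\subsection{Layout}
Section 2 contains the proof, which is complete there when $X$ and $Y$ are $Q$-independent, as they are in the construction of \cite{Ko}. Section 3 removes independence and discusses the hypotheses. Section 4 concludes.

\subsection{Notation}
The processes $X$ and $Y$ are c\`adl\`ag and adapted to a filtration $\{\F_t\}$, to which martingales and predictability refer unless another is named. Their natural filtrations are $\{\F^X_t\}$ and $\{\F^Y_t\}$. The state space $E$ of $X$ is Polish and $O$ is discrete. Hence the number $N_t$ of jumps of $Y$ in $(0,t]$ is finite. The jump times are $W_1,W_2,\dots$, with $W_0=0$ and $W_k=\infty$ if there is no $k$th jump.

As usual (see \cite{EK}), $f$ and $Lf$ are bounded for $f\in D_L$, $f$ is continuous, $1\in D_L$ and $L1=0$. The supremum norm is $\|\cdot\|$. For any rates, $\lambda_{i\to}=\sum_{j\ne i}\lambda_{i\to j}$. A process is called \emph{bounded} if it is bounded by a constant on each finite time interval.

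We use two basic facts about stochastic integrals (see \cite{Pr}):
\begin{itemize}
\item the product rule $d(a\phi)=a\,d\phi+\phi\,a'\,dt$ holds when $\phi$ is a semimartingale and $a$ is adapted and absolutely continuous;
\item the integral of a bounded predictable process against a bounded c\`adl\`ag martingale is a martingale.
\end{itemize}
The integrals may be formed in the usual augmentation of $\{\F_t\}$, since the processes in our conclusions are adapted to $\{\F_t\}$ itself.

\section{Rate Change Formula}

It costs nothing to let the target rates be nonnegative predictable processes $\lambda_{i\to j}(t)$, $i\ne j$. We ask two things of them.
\begin{itemize}
\item[(R1)] There is a constant $K$ with $\bg_{i\to}\le K$ and $\lambda_{i\to}(t)\le K$ for all $i$ and $t$.
\item[(R2)] $\lambda_{i\to j}\equiv0$ whenever $\bg_{i\to j}=0$.
\end{itemize}
Put $r_{i\to j}(t)=\lambda_{i\to j}(t)/\bg_{i\to j}$, with the conventions $0/0=1$ and $r_{j\to j}=1$. The weight of these rates is
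\begin{equation}\label{Lam}
\Lambda_t=\exp\Big(\int_0^t\big[\bg_{Y_s\to}-\lambda_{Y_s\to}(s)\big]ds\Big)\prod_{0<s\le t}r_{Y_{s-}\to Y_s}(s).
\end{equation}
For $f\in D_L$ and bounded $g$, write
\[
\phi_t=f(X_t)g(Y_t),\qquad
b_t=g(Y_t)Lf(X_t)+f(X_t)\sum_{j\ne Y_t}\lambda_{Y_t\to j}(t)[g(j)-g(Y_t)],
\]
so that $|b_t|\le\|g\|(\|Lf\|+2K\|f\|)$.

\begin{theorem}\label{main}
Let (R1, R2) hold and let $(X,Y)$ solve the m.p.\ \eqref{MQ} under $Q$. Then $\Lambda$ is a $Q$-martingale. If $P$ is a probability with $\frac{dP}{dQ}\big|_{\F_t}=\Lambda_t$ for all $t$, then $P=Q$ on $\F_0$, and $\phi_t-\int_0^tb_s\,ds$ is a $P$-martingale for all $f\in D_L$ and bounded $g$.
\end{theorem}

\noindent{\bf Note:} On a finite horizon $[0,T]$ one can always take $dP=\Lambda_T\,dQ$. On canonical path space these measures extend to a single $P$ by Kolmogorov's theorem.

\begin{proof}
We show that, for all $f\in D_L$ and bounded $g$,
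\begin{equation}\label{Z}
Z_t=\Lambda_t\phi_t-\int_0^t\Lambda_sb_s\,ds\quad\text{is a $Q$-martingale.}
\end{equation}
This gives the theorem. Indeed, $Z=\Lambda$ when $f=g=1$, and $\Lambda_0=1$. Moreover, for $s\le t$ and $B\in\F_s$, Fubini's theorem yields
\[
E^P\Big[1_B\Big(\phi_t-\phi_s-\int_s^tb_u\,du\Big)\Big]=E^Q[1_B(Z_t-Z_s)]=0.
\]

\noindent(\emph{Bounded weights}) Suppose first that $\Lambda$ and the ratios $r$ are bounded, the latter uniformly in $i,j$. By linearity and bounded convergence, it is enough to treat $g=1_{\{j\}}$. We claim that
\begin{equation}\label{key}
d(\Lambda_t\phi_t)=H_t\,dM^Q_t+\Lambda_tb_t\,dt,\qquad\text{where } H_t=\Lambda_{t-}\,r_{Y_{t-}\to j}(t).
\end{equation}
Since $H$ is bounded and predictable and $M^Q$ is a bounded martingale, this implies \eqref{Z}. We check \eqref{key} on each interval $(W_k,W_{k+1}]$, where $Y_{t-}$ has a constant value $i$.

If $i\ne j$, then $\phi=0$ on $[W_k,W_{k+1})$. It can move only at $W_{k+1}$, and only if $Y$ enters $j$, in which case $\Lambda=H$ at that time. Hence
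\[
d(\Lambda\phi)=H\,d\phi=H\,dM^Q+H\,\bg_{i\to j}f(X)\,dt=H\,dM^Q+\Lambda\,\lambda_{i\to j}f(X)\,dt,
\]
where the last equality uses (R2).

If $i=j$, then $H_t=\Lambda_{t-}$ is absolutely continuous on the interval, starting from $\Lambda_{W_k}$, with derivative $(\bg_{j\to}-\lambda_{j\to})H$. Also $\Lambda\phi=H\phi$, even at $W_{k+1}$, where $\phi=0$. The product rule gives
\[
d(\Lambda\phi)=H\,d\phi+H(\bg_{j\to}-\lambda_{j\to})f(X)\,dt=H\,dM^Q+\Lambda\big[Lf(X)-\lambda_{j\to}f(X)\big]dt.
\]
In both cases the last term is $\Lambda b\,dt$, which proves \eqref{key}.

\medskip
\noindent(\emph{General weights}) For $n\ge1$, let $r^n,\Lambda^n,b^n,Z^n$ be built from the predictable rates
\[
\lambda^n_{i\to j}(t)=1_{\{N_{t-}<n\}}\min\{\lambda_{i\to j}(t),\,n\bg_{i\to j}\}.
\]
All the ratios $r^n$ are at most $n$, and after the $n$th jump they are at most $1$. Thus $\Lambda^n_t\le e^{Kt}n^n$, and the bounded case shows that $Z^n$ is a martingale. In particular, $E^Q\Lambda^n_t=1$.

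As $n\to\infty$, we have $r^n\uparrow r$ and $\lambda^n_{i\to j}\uparrow\lambda_{i\to j}$, hence also $\lambda^n_{i\to}\uparrow\lambda_{i\to}$. So $b^n\to b$ boundedly, and \eqref{Lam} shows that on every path
\begin{equation}\label{dom}
\Lambda^n_t\to\Lambda_t,\qquad
\Lambda^n_t\le\exp\Big(\int_0^t\big[\lambda_{Y_s\to}(s)-\lambda^n_{Y_s\to}(s)\big]ds\Big)\Lambda_t\le e^{Kt}\Lambda_t.
\end{equation}
Fatou's lemma gives $E^Q\Lambda_t\le1$ for every $t$, so the bound in \eqref{dom} is integrable. By dominated convergence on $\Omega$ and on $\Omega\times[0,t]$, $Z^n_t\to Z_t$ in $L^1(Q)$. This proves \eqref{Z}.
\end{proof}

We now return to rates that depend on the signal. The conditions of \cite{Ko} are:
\begin{itemize}
\item[(C1)] $\sup_i\bg_{i\to}<\infty$.
\item[(C2)] For some constant $c$, $\gamma_{i\to}(x)\le c\,\bg_{i\to}$ for all $i$ and $x$.
\end{itemize}
A third condition there, (C3), excludes absorbing states and will not be needed. The ratios in \eqref{A} presuppose that $\gamma_{i\to j}\equiv0$ whenever $\bg_{i\to j}=0$, and we assume this (see Remark \ref{support}). Let $\mathcal G_t=\F^X_\infty\vee\F^Y_t$.

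\begin{corollary}[Kouritzin's theorem]\label{Kthm}
Let (C0, C1, C2) hold and let $(X,Y)$ solve the m.p.\ \eqref{MQ} under $Q$ with initial law $\nu$. Then the weight $A$ in \eqref{A} is a $Q$-martingale for both $\{\F_t\}$ and $\{\mathcal G_t\}$. If $\frac{dP}{dQ}\big|_{\F_t}=A_t$ for all $t$, then $(X,Y)$ solves the m.p.\ \eqref{MP} under $P$ with initial law $\nu$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to $\lambda_{i\to j}(t)=\gamma_{i\to j}(X_{t-})$, with $X_{0-}=X_0$. Replacing $X_{s-}$ by $X_s$ changes no $ds$-integral. It remains to see that
\begin{itemize}
\item[(a)] $X$ and $Y$ have no common jumps $Q$-a.s., so that $A$ and $\Lambda$ are indistinguishable;
\item[(b)] $\Lambda$ is also a $\{\mathcal G_t\}$-martingale.
\end{itemize}
In \cite{Ko} the chain $Y$ is constructed independently of $X$, and then both are immediate. For (a), $X$ has countably many jumps and $Y$ a.s.\ does not jump at a given time. For (b), the process \eqref{MQ} with $f=1$ is a $\{\mathcal G_t\}$-martingale, so Theorem \ref{main} applies in that filtration with $D_L$ replaced by the constants. Without independence, (a) and (b) are Lemma \ref{dep} below.
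\end{proof}

\noindent{\bf Note:} The statement in \cite{Ko} names the filtration $\{\F^Y_t\}$, to which $A$ is not adapted in general. The proof there uses a filtration containing the whole signal path, as $\{\mathcal G_t\}$ does. By the tower property, $E^Q[A_t\,|\,\F^Y_t]$ is an $\{\F^Y_t\}$-martingale. It equals $A_t$ whenever $A$ is $\{\F^Y_t\}$-adapted, for instance when $X_t=t$.

\begin{remark}
In a continuous-time hidden Markov model, updates arrive at rate $\gamma(x)$ and emit $j$ with probability $q_j(x)$. An update may repeat the current value, so we take as the chain the pair (last emission, number of updates). Its target and reference rates from $(i,n)$ to $(j,n+1)$ are $\gamma(x)q_j(x)$ and $\bg\,\overline q_j$. Corollary \ref{Kthm} then gives \cite[Corollary 2.2]{Ko}, with the product taken over all updates.
\end{remark}

\section{Initial Laws and Hypotheses}

\subsection{General Initial Laws}
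If $\nu$ is not a product measure, then $X$ and $Y$ are not independent under $Q$. Theorem \ref{main} did not use independence, and it supplies the two facts needed above.

\begin{lemma}\label{dep}
Statements (a) and (b) hold under the hypotheses of Corollary \ref{Kthm}.
\end{lemma}

\begin{proof}
The weight of any predictable rates satisfying (R1, R2) obeys
\begin{equation}\label{one}
E^Q[\Lambda_t\,|\,\F^X_\infty]=1.
\end{equation}
To see this, reset the rates to $\bg$ after time $t$, which freezes the weight. By Theorem \ref{main} with $g=1$, $X$ solves the m.p.\ in (C0) under $\Lambda_t\,dQ$. So $X$ has the same law as under $Q$, which is \eqref{one}.

(\emph{Proof of (a)}) Take rates equal to $0$ on $I=(s,s+h]$ and to $\bg$ elsewhere. Under $Q$, $Y$ solves the m.p.\ for the bounded generator $\overline{\mathbb L}$, so it is the chain with rates $\bg$ and makes no transition of rate zero. The weight at time $s+h$ is therefore $0$ if $Y$ jumps in $I$, and at most $e^{Kh}$ otherwise. By \eqref{one},
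\[
Q(Y\text{ jumps in }I\,|\,\F^X_\infty)\le1-e^{-Kh}\le Kh.
\]
Let $\tau$ be an $\F^X_\infty$-measurable time. Summing over the events $\{kh<\tau\le(k+1)h\}$ shows that $Y$ jumps at $\tau$ with probability at most $Kh$. Now let $h\downarrow0$, and note that countably many such times exhaust the jumps of $X$.

(\emph{Proof of (b)}) For $s<t$ and $B\in\F^Y_s$, reset the rates $\gamma_{i\to j}(X_{u-})$ to $\bg_{i\to j}$ on $(s,\infty)\times B^c$. The weight at time $t$ becomes $1_B\Lambda_t+1_{B^c}\Lambda_s$. Apply \eqref{one} to this weight and to $\Lambda_s$, and subtract. This gives $E^Q[1_B(\Lambda_t-\Lambda_s)\,|\,\F^X_\infty]=0$. The sets $B\cap C$ with $C\in\F^X_\infty$ form a $\pi$-system generating $\mathcal G_s$, so (b) follows.
\end{proof}

\subsection{The Hypotheses}

\begin{remark}\label{support}
Condition (R2) is implicit in \cite{Ko} and cannot be dropped. Let the reference chain circle three states at rate $1$, and let the target chain circle them the other way at rate $1$. Then (C1, C2, C3) hold, but $A_t=1_{\{N_t=0\}}$ a.s., which has mean $e^{-t}$.
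\end{remark}

\begin{remark}
An $L^2$ or entropy bound on the weight cannot replace \eqref{dom}. Take $O=\{0,1,2,\dots\}$, $Y_0=0$ and, as the only nonzero rates,
\[
\bg_{0\to j}=2^{-j},\qquad\gamma_{0\to j}=\frac1{j(j+1)},\qquad\bg_{j\to0}=\gamma_{j\to0}=1\qquad(j\ge1).
\]
All total rates equal $1$. Yet for $t>0$ the paths with exactly one jump give
\[
E^Q[A_t\log^+A_t]\ge te^{-t}\sum_{j\ge1}\frac1{j(j+1)}\log^+\frac{2^j}{j(j+1)}=\infty.
\]
\end{remark}

\begin{remark}
When $X$ and $Y$ are $Q$-independent, boundedness of $Lf$ in Corollary \ref{Kthm} can be relaxed to $E^Q\int_0^t|Lf(X_s)|\,ds<\infty$ for all $t$. For bounded $H$, the integral in \eqref{key} is still a martingale because $\sup_{s\le t}|M^Q_s|$ is integrable. The limits are still dominated because (b), which needed only $f=1$, gives $E^Q[\Lambda_s|Lf(X_s)|]=E^Q|Lf(X_s)|$.
\end{remark}

\section{Conclusions and Highlights}

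\subsection{Continuous-time Markov Chains}
Corollary \ref{Kthm} supplies the change of measure used for sampling and filtering in \cite{Ko}, and it allows absorbing states. Theorem \ref{main} also allows target rates that depend on the whole past of the signal and the chain.

\subsection{Mathematics}
The proof consists of the identity \eqref{key} and the inequality \eqref{dom}. Both are checked directly from the definition of the weight. The argument stays under $Q$, so no property of the target process, including its existence, has to be known in advance.

\end{document}
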